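# The Optimal Steady-State Error in Strongly Convex and Smooth Stackelberg Games with an Unmodeled Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader of a Stackelberg game often knows her own cost but learns about the follower only from responses that lie within $\varepsilon$ of his best response. For a strongly convex and smooth objective on $\mathbb R^n$, Li and Han proved linear convergence to an error of order $\varepsilon^{3/2}$. They need a bounded sensitivity assumption and a condition that forces $\varepsilon=O(1/n)$. Under their assumptions we attain an error of order $\varepsilon^2$ with polynomially many responses. The leading constant is explicit, does not depend on the dimension, and is optimal as the dimensions grow. We also relax the condition to $\varepsilon=O(1/\sqrt n)$ and locate the true threshold. Beyond it linear convergence persists, but the error of every algorithm that uses polynomially many responses can jump by a factor of order $n/\log n$. For a fixed, sufficiently large condition number, our bounds match up to a logarithmic factor on both sides of the threshold. The results extend to games without bounded sensitivity.

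## I. Introduction

Tolling, energy pricing, security and human-robot interaction all involve a leader who commits to an action and a follower who reacts to it. In the resulting Stackelberg game, the leader minimizes her cost evaluated at the follower's best response. Methods based on implicit differentiation, such as that of Fiez et al. [2], need derivatives of the follower's cost, which the leader seldom has.

Li and Han [1] ask only that each response be within $\varepsilon$ of the best response. In the notation of Section II, their main theorem gives linear convergence to the error

$$
\frac{2ab\kappa\varepsilon+a^2\varepsilon^2}{2\mu(1-b^2\kappa^2-2ab\kappa\varepsilon)}
\qquad\text{if}\qquad b^2\kappa^2+2ab\kappa\varepsilon<1. \tag{1}
$$

Here $a=L_x+L_yR_1+bL_y$, and $b$ depends on the sampling pattern. For unit sampling directions and radius $\delta$, their formula gives $b\ge\sqrt n(\delta R_2+\varepsilon/\delta)/2\ge\sqrt{nR_2\varepsilon}$. The bound is therefore of order at least $\varepsilon^{3/2}$, and the condition forces $n\kappa^2R_2\varepsilon<1$. Their simulations suggest that both can be improved.

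Other work on unknown followers concentrates on nonconvex objectives. Maheshwari et al. [3] give a follower-agnostic zeroth-order method. The methods in [4]–[6] keep the leader's partial gradients and estimate only the unknown part. Qiu et al. [7] obtain a stationarity error $O(n\varepsilon^2)$ when the inexact response is itself a smooth function of the leader's action. We allow arbitrary response errors.

The leader can also treat her observed cost as a black box with bounded adversarial noise. Algorithms and lower bounds for that model appear in [8]–[11], and the noise is amplified by a power of the dimension. Our first stage is of this kind. The later stages remove the amplification from the leading term by using the leader's knowledge of her own cost.

**Contribution.** We prove the following.

1. Under the assumptions of [1], the leader can reach the error $\big(1+O(\sqrt\varepsilon)\big)\frac{L}{L+\mu}L_y\varepsilon^2$ (Theorem 1). The leading constant is optimal in high dimension (Theorem 3).
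2. The condition in (1) can be replaced by $\sqrt n\,\kappa^2R_2\varepsilon\le c$. Linear convergence to a larger error needs no condition on $\varepsilon$ (Theorem 1).
3. Above an explicit threshold, that larger error is unavoidable with polynomially many responses (Theorem 2 and Corollary 2).
4. Bounded sensitivity can be dropped, with $L_y\varepsilon^2$ replaced by $G\varepsilon+L_y\varepsilon^2$. Here $G$ bounds the sensitivity at the optimum.

We count responses of the follower. The later stages solve problems built from the leader's known cost, and we claim no bound on their running time. Corollary 1 gives an $O(\varepsilon^2)$ guarantee that uses gradient steps only.

## II. Background: Stackelberg Games

The leader chooses $x\in\mathbb R^n$ and the follower chooses $y\in\mathbb R^m$. Their costs are $f_1$ and $f_2$, and $r(x)$ is the unique minimizer of $f_2(x,\cdot)$. The leader minimizes

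$$f(x)=f_1(x,r(x)).$$

Let $x^\star$ be the minimizer and $f^\star$ the minimum. We call $f(x)-f^\star$ the *error* of $x$. The partial gradients of $f_1$ are $D_1f_1$ and $D_2f_1$, and we write $p(x)=D_2f_1(x,r(x))$. Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A game is *admissible* if it satisfies the following assumptions.

**Assumption 1.** $f_1$ is continuously differentiable, and $D_2f_1(x,\cdot)$ is $L_y$-Lipschitz for every $x$.

**Assumption 2.** $r$ has an $R_2$-Lipschitz derivative $Dr$.

**Assumption 3.** $f$ is $\mu$-strongly convex and $L$-smooth, and $\|x^\star\|\le D$. We put $Q=L/\mu$.

**Assumption 4.** $\|p(x)\|\le G+\kappa\|\nabla f(x)\|$ for every $x$.

The bounded sensitivity assumption of [1] is the case $G=0$. That paper also assumes

$$D_1f_1(x,\cdot)\text{ is }L_x\text{-Lipschitz},\qquad \|Dr(x)\|\le R_1\qquad\text{for every }x. \tag{2}$$

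Theorem 1 does not need (2). When (2) holds we write $\Lambda=L_x+L_yR_1$.

Our results are expressed through four quantities:

$$
\Delta=G\varepsilon+L_y\varepsilon^2,\qquad
\theta=\frac{\sqrt n\,R_2\Delta}{\mu\varepsilon},\qquad
\omega=\sqrt n\,\kappa^2R_2\varepsilon,\qquad
\beta=\frac{R_2\,(G+nL_y\kappa^2R_2\varepsilon^2)}{\mu}.
$$

We assume $\varepsilon,R_2,\Delta>0$. Note that

$$\mu\kappa^2\varepsilon^2=\omega\Delta/\theta. \tag{3}$$

## III. Proposed Framework

We first describe what the leader observes, then how she estimates derivatives, and then the algorithm.

### A. Inexact Best Response

**Definition 1** ([1]). An *$\varepsilon$-inexact best response* ($\varepsilon$-IBR) to $x$ is any $y$ with $\|y-r(x)\|\le\varepsilon$.

The leader knows $f_1$, $\varepsilon$ and the constants in Assumptions 1–4. She chooses actions adaptively, possibly at random, and finally outputs a point $\hat x$. The follower answers each action with an $\varepsilon$-IBR, which may depend on the whole history.

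### B. Computing an Inexact Gradient

Let $F$ be a map on $\mathbb R^n$ whose values are observed inexactly as $\hat F$. A *fit* of $F$ at $x$ with radius $\delta$ draws independent uniform unit vectors $u_1,\dots,u_k$ and returns

$$
J=ZU^\dagger,\qquad U=[u_1\cdots u_k],\qquad 
Z=\Big[\frac{\hat F(x+\delta u_i)-\hat F(x-\delta u_i)}{2\delta}\Big]_{i\le k}.
$$

This is least-squares estimation as in [1], with random directions. We use two kinds of fit.

- A *cost fit* takes $F=f$, observed through $f_1(x,y)$, with radius $\delta_1=4\sqrt n\kappa\varepsilon+(\sqrt n\Delta/L)^{1/2}$.
- A *response fit* takes $F=r$ with radius $\delta_2=(\sqrt n\varepsilon/R_2)^{1/2}$. It also records an $\varepsilon$-IBR $y$ to $x$.

Define

$$
E_1=\frac{72L^2\delta_1^2}{\mu},\qquad \eta=5(\sqrt nR_2\varepsilon)^{1/2},\qquad e(s)=\varepsilon+\eta s+\tfrac12R_2s^2 .
$$

The definition of $\delta_1$ gives

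$$72\,(Q\sqrt n\Delta+nQ^2\mu\kappa^2\varepsilon^2)\le E_1\le C\,(Q\sqrt n\Delta+nQ^2\mu\kappa^2\varepsilon^2). \tag{4}$$

### C. The Algorithm

The absolute constants $C_1,C_2$ below are fixed in the proof of Theorem 1.

**Stage 1 (gradient steps).** Start at $x^0=0$. Repeat $t_1=\lceil2Q\log(1+LD^2/E_1)\rceil$ times: make a cost fit and move from $x$ to $x-J^\top/L$.

**Stage 2 (pessimistic steps).** Repeat $t_2=\lceil C_1Q\sqrt n+\log(2E_1/\Delta)\rceil$ times: make a response fit $(y,J)$ at $x$ and move to a minimizer of

$$
\bar f(z)=\max_{\|v\|\le e(\|z-x\|)}f_1\big(z,\;y+J(z-x)+v\big). \tag{5}
$$

**Stage 3 (selection).** If $\theta>1$, output the current point $x$. Otherwise make one more response fit. Consider all admissible games with cost $f_1$ whose minimizer is within $(4C_2\Delta/\mu)^{1/2}$ of $x$ and whose response map satisfies

$$\|r(x)-y\|\le\varepsilon,\qquad\|Dr(x)-J\|\le\eta. \tag{6}$$

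Output the point that minimizes the worst error over these games.

If a step is undefined, the leader keeps her current point. This can happen only when a fit is inaccurate.

Stage 2 combines a robust counterpart [14] with a Gauss–Newton upper model in the spirit of [13]. Stage 3 is a central algorithm in the sense of [16] and serves only to sharpen the constant.

## IV. Main Results

Section IV-A bounds the error of a fit. Section IV-B shows how Assumption 4 controls Stages 2 and 3. Section IV-C combines these bounds.

### A. Upper Bounding the Error of the Inexact Gradient

We use two standard facts.

- *Poincaré inequality.* If $n\ge2$ and $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\operatorname{Var}\phi(u)\le\mathbb E\|\nabla\phi(u)\|^2/(n-1)$ for every $C^1$ function $\phi$.
- *Matrix Chernoff bound* [17, Theorem 1.1]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. If $\mathbb EX\succeq\lambda I$, then $\Pr[\lambda_{\min}(X)\le\lambda/2]\le de^{-\lambda/(8B)}$. If $\mathbb EX\preceq\lambda I$, then $\Pr[\lambda_{\max}(X)\ge2\lambda]\le de^{-\lambda/(3B)}$.

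Concentration on the sphere was used for scalar central differences in [12] and [11]. We need an operator-norm version.

**Proposition 1.** *Let $F$ have at most $m$ components and an $H$-Lipschitz derivative. With probability at least $1-(n+m)e^{-k/(8n)}$ over the directions, the following holds for every choice of observation errors of norm at most $\xi$:*

$$\|J-DF(x)\|\le3H\delta+2\sqrt n\,\xi/\delta .$$

*In particular, a response fit satisfies (6).*

*Proof.* Let

$$\rho(u)=\frac{F(x+\delta u)-F(x-\delta u)}{2\delta}-DF(x)u .$$

This map is odd. On the unit sphere, $\|\rho\|\le H\delta/2$ and $\|D\rho\|\le H\delta$. The Poincaré inequality, applied to $\langle v,\rho\rangle$ for each $v$, gives $\mathbb E\rho\rho^\top\preceq(2H^2\delta^2/n)I$. For $n=1$ the same follows from the bound on $\|\rho\|$. Also $\mathbb Euu^\top=I/n$. The Chernoff bound now shows that, with the stated probability,

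$$UU^\top\succeq\frac{k}{2n}I,\qquad \big\|[\rho(u_1)\cdots\rho(u_k)]\big\|\le2H\delta\sqrt{k/n}.$$

The observation errors change $Z$ by a matrix of norm at most $\sqrt k\,\xi/\delta$. Since $J-DF(x)=(Z-DF(x)U)U^\dagger$ and $\|U^\dagger\|\le\sqrt{2n/k}$, the bound follows. For $H=R_2$, $\xi=\varepsilon$ and $\delta=\delta_2$, it equals $\eta$. ∎

### B. Bounded Sensitivity

When $G=0$, Assumption 4 makes $(x^\star,r(x^\star))$ a critical point of $f_1$, which is restrictive. Allowing $G>0$ removes the restriction.

**Lemma 1.** *Under Assumptions 1–3 and (2), Assumption 4 holds with $G=\|p(x^\star)\|$ and $\kappa=\Lambda/\mu$.*

*Proof.* By (2),

$$|f_1(x,y)-f_1(x,y')-f_1(x',y)+f_1(x',y')|\le L_x\|x-x'\|\|y-y'\|.$$

Letting $y'\to y$ shows that $D_2f_1(\cdot,y)$ is $L_x$-Lipschitz. Hence $p$ is $\Lambda$-Lipschitz. Finally, $\|x-x^\star\|\le\|\nabla f(x)\|/\mu$. ∎

The next proposition explains why $\kappa$ does not enter the final error. The term $\kappa\|\nabla f\|$ only shrinks the ball over which a pessimistic step effectively minimizes $f$. The progress made on that ball is estimated as for a ball optimization oracle [15]. Put

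$$W(s)=2Ge(s)+2L_ye(s)^2\le2\Delta\,(e(s)/\varepsilon)^2 .$$

**Proposition 2.** *Suppose (6) holds and $x^+$ minimizes (5). Let $h$ and $h^+$ be the errors of $x$ and $x^+$. Then*

$$h^+\le W\big(\sqrt{2h/\mu}\big). \tag{7}$$

*For every $s>0$ with $4\kappa e(s)\le s$, also*

$$h^+\le\big(h-s\sqrt{\mu h/8}\big)_++W(s). \tag{8}$$

*Proof.* By (6) and Assumption 2,

$$\|r(z)-y-J(z-x)\|\le e(\|z-x\|). \tag{9}$$

Thus $\bar f\ge f$, so the continuous function $\bar f$ has a minimizer. If $\|z-x\|\le s$, every response in the maximum (5) is within $2e(s)$ of $r(z)$. Assumptions 1 and 4 give

$$f(x^+)\le\bar f(z)\le f(z)+2\kappa e(s)\|\nabla f(z)\|+W(s). \tag{10}$$

Taking $z=x^\star$ proves (7), because $\|x-x^\star\|\le\sqrt{2h/\mu}$. It also proves (8) when $\|x-x^\star\|\le s$.

Otherwise let $z$ minimize $f$ on the ball of radius $s$ about $x$. Then $\|z-x\|=s$ and $\nabla f(z)=\|\nabla f(z)\|(x-z)/s$. Let $z'$ be the point of the segment $[x,x^\star]$ at distance $s/2$ from $x$. Convexity gives

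$$f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle\ge f(z)+\tfrac s2\|\nabla f(z)\|.$$

So (10) yields $f(x^+)\le f(z')+W(s)$. By convexity again,

$$f(z')-f^\star\le\Big(1-\frac{s}{2\|x-x^\star\|}\Big)h\le h-s\sqrt{\mu h/8}. \qquad ∎$$

The sharp constant comes from a variance argument like the one behind Jung's theorem.

**Proposition 3.** *Consider a nonempty family of admissible games with the same $f_1$. Suppose that they all satisfy (6) for the same $(x,y,J)$ and have minimizers within $d$ of $x$. Put $\sigma=e(d)/\varepsilon-1$. Then some point has error at most*

$$\frac{L}{L+\mu}\,\Delta\,(1+2\sigma)^2$$

*in every game of the family.*

*Proof.* Sublevel sets are compact, so it suffices to treat a finite family. Let game $i$ have response map $r_i$, objective $F_i$, minimizer $z_i$ and minimum $F_i^\star$. By the minimax theorem, it suffices to bound

$$V=\min_z\Phi(z),\qquad\Phi=\sum_i\pi_i(F_i-F_i^\star),$$

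for every probability vector $\pi$. Let $\bar z$ minimize $\Phi$, and let $i,j$ be independent with law $\pi$. Strong convexity and smoothness give

$$\Phi(z_j)\ge V+\tfrac\mu2\|z_j-\bar z\|^2\ge V+\big(F_j(\bar z)-F_j^\star\big)/Q.$$

Averaging over $j$, we obtain

$$(1+1/Q)V\le\mathbb E\,\Phi(z_j)=\mathbb E\big[F_i(z_j)-F_j^\star\big]. \tag{11}$$

Put $v_i=r_i(x)-y$, so that $\|v_i\|\le\varepsilon$. By (6) and Assumption 2, the vector $r_i(z_j)-r_j(z_j)$ is within $2\sigma\varepsilon$ of $v_i-v_j$. The vector $p_j=D_2f_1(z_j,r_j(z_j))$ has norm at most $G$. Hence

$$F_i(z_j)-F_j^\star\le\langle p_j,v_i-v_j\rangle+2G\sigma\varepsilon+\tfrac{L_y}2\big(\|v_i-v_j\|+2\sigma\varepsilon\big)^2 .$$

Let $\bar v=\mathbb Ev_i$. Since $\mathbb E\|v_j-\bar v\|^2\le\varepsilon^2$, we have

$$\mathbb E\langle p_j,v_i-v_j\rangle=\mathbb E\langle p_j,\bar v-v_j\rangle\le G\varepsilon,\qquad\mathbb E\|v_i-v_j\|^2\le2\varepsilon^2.$$

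The right side of (11) is therefore at most $G\varepsilon(1+2\sigma)+L_y\varepsilon^2(1+\sqrt2\sigma)^2\le\Delta(1+2\sigma)^2$. ∎

### C. Convergence Analysis for Strongly Convex and Smooth Cost

Stage 1 relies on the usual descent estimate, which is also the starting point in [1].

**Lemma 2.** *Suppose $x^{t+1}=x^t-g^t/L$ and $\|g^t-\nabla f(x^t)\|\le\frac12\|\nabla f(x^t)\|+\zeta$ at every step. Then*

$$f(x^t)-f^\star\le\big(1-\tfrac1{2Q}\big)^t\big(f(x^0)-f^\star\big)+2\zeta^2/\mu .$$

*Proof.* By smoothness,

$$f(x^{t+1})-f(x^t)\le\frac{\|g^t-\nabla f(x^t)\|^2-\|\nabla f(x^t)\|^2}{2L}\le-\frac{\|\nabla f(x^t)\|^2}{4L}+\frac{\zeta^2}L .$$

Use $\|\nabla f\|^2\ge2\mu(f-f^\star)$ and sum the geometric series. ∎

**Theorem 1.** *Let the game be admissible and let $\alpha\in(0,1)$. Put $T=t_1+t_2+1$ and $k=\lceil8n\log((n+m)T/\alpha)\rceil$. The algorithm uses at most $(2k+1)T$ responses. With probability at least $1-\alpha$, both statements below hold.*

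*(a) For every $\varepsilon>0$, the iterates of Stage 1 satisfy*

$$f(x^t)-f^\star\le\big(1-\tfrac1{2Q}\big)^t\big(f(x^0)-f^\star\big)+E_1 .$$

*(b) If $\min\{\omega,Q^2\beta\}\le c$, the output satisfies*

$$f(\hat x)-f^\star\le\frac{L}{L+\mu}\,\big(G\varepsilon+L_y\varepsilon^2\big)\big(1+C\sqrt\theta\big)^2. \tag{12}$$

*Proof.* Each fit uses fresh directions. By a union bound, the conclusion of Proposition 1 holds for all fits with probability at least $1-\alpha$. We work on this event.

(a) Within distance $\delta_1$ of $x$, an observed cost differs from the value of $f$ by at most $\xi=\Delta+\kappa\varepsilon(\|\nabla f(x)\|+L\delta_1)$. We have $\delta_1\ge4\sqrt n\kappa\varepsilon$ and $L\delta_1^2\ge\sqrt n\Delta$. Proposition 1 therefore gives

$$\|J^\top-\nabla f(x)\|\le\tfrac12\|\nabla f(x)\|+6L\delta_1 .$$

Lemma 2 proves (a). In particular, Stage 1 ends with error at most $2E_1$.

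(b) Let $h_0\le2E_1,h_1,h_2,\dots$ be the errors in Stage 2. We first show that

$$h_{t_2}\le C_2\Delta(1+\theta). \tag{13}$$

*Case 1: $\omega\le1/2500$.* Then $\kappa\eta\le1/10$. Take $s=\varepsilon/\eta$, for which $e(s)\le5\varepsilon/2$. It follows that $4\kappa e(s)\le s$ and $W(s)\le13\Delta$. By (8),

$$h_{t+1}\le\big(h_t-q\sqrt{h_t}\big)_++13\Delta,\qquad q^2=\frac{\mu s^2}8=\frac{\Delta}{200\,\theta}.$$

Let $\bar h=\max\{26\Delta,(26\Delta/q)^2\}$, which is at most $C\Delta(1+\theta)$. If $h_t<\bar h$, then $h_{t+1}\le2\bar h$. If $h_t\ge\bar h$, then

$$h_{t+1}\le\max\big\{13\Delta,\;h_t-\tfrac q2\sqrt{h_t}\big\}\le h_t.$$

By induction,

$$h_t\le\max\big\{2\bar h,\;(\sqrt{h_0}-tq/4)_+^2\big\}.$$

By (3) and (4), $h_0\le C\Delta(Q\sqrt n+nQ^2/\theta)$. If $\theta\ge Q\sqrt n$, this is already at most $C\theta\Delta$. Otherwise $h_0/q^2\le CnQ^2$, so the second term vanishes at $t=t_2$ when $C_1$ is large enough. This proves (13).

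*Case 2: $\omega>1/2500$ and $Q^2\beta\le c$.* Let $\theta_0=\sqrt nR_2L_y\varepsilon/\mu$. Then

$$\beta=GR_2/\mu+\omega\theta_0,\qquad\theta=\sqrt n\,GR_2/\mu+\theta_0.$$

Hence $\theta_0\le2500\beta$, and $\theta\le\sqrt n/10$ for small $c$. Suppose $h_t\le2E_1$, and put $d^2=2h_t/\mu$. By (7),

$$h_{t+1}\le6\Delta+2G\eta d+\big(GR_2+6L_y\eta^2+\tfrac32L_yR_2^2d^2\big)d^2 .$$

Here $GR_2\le\beta\mu$ and $L_y\eta^2=25\theta_0\mu$. By (4),

$$L_yR_2^2d^2/\mu\le C\big(Q\theta_0\theta/\sqrt n+Q^2\omega\theta_0\big)\le CQ^2\beta .$$

So the coefficient of $d^2$ is at most $\mu/16$ for small $c$. Also

$$2G\eta d\le\mu d^2/16+16G^2\eta^2/\mu\le\mu d^2/16+400\,\theta\Delta.$$

We conclude that

$$h_{t+1}\le h_t/4+(6+400\theta)\Delta .$$

The last term is at most $46\sqrt n\Delta\le E_1$, so the hypothesis $h_t\le2E_1$ persists. Since $t_2\ge\log(2E_1/\Delta)$, we again obtain (13).

*Stage 3.* If $\theta>1$, then (13) implies (12), because $L/(L+\mu)\ge1/2$. If $\theta\le1$, then $x^\star$ is within $d=(4C_2\Delta/\mu)^{1/2}$ of the last iterate. The true game thus belongs to the family used in Stage 3. Moreover

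$$\sigma=\frac{\eta d}\varepsilon+\frac{R_2d^2}{2\varepsilon}\le C\sqrt\theta .$$

Proposition 3 gives (12). ∎

For $G=0$ and the other constants fixed, $\theta=O(\varepsilon)$. The leading term of (12) then lies between $L_y\varepsilon^2/2$ and $L_y\varepsilon^2$. It does not involve $n$, $\kappa$, $L_x$, $R_1$ or $R_2$, and it stays bounded as $\mu$ decreases.

A leader restricted to gradient steps can still remove the $\varepsilon^{3/2}$ term from (1) and gain the factor $\sqrt n$ in the condition.

**Corollary 1.** *Let the game be admissible, let (2) hold, and let $\omega\le1/100$. Fix any $T$, and take $k$ as in Theorem 1. Use response fits and step size $1/L$ with $g=D_1f_1(x,y)+J^\top D_2f_1(x,y)$. With probability at least $1-\alpha$, for all $t\le T$,*

$$f(x^t)-f^\star\le\big(1-\tfrac1{2Q}\big)^t\big(f(x^0)-f^\star\big)+\frac2\mu\big((\Lambda+\eta L_y)\varepsilon+\eta G\big)^2 .$$

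*Proof.* By (2) and (6), $\|g-\nabla f(x)\|\le\Lambda\varepsilon+\eta(\|p(x)\|+L_y\varepsilon)$. Apply Assumption 4, the bound $\kappa\eta\le1/2$, and Lemma 2. ∎

## V. Lower Bounds

We now examine the two questions that [1] studies by simulation: whether a condition on $\varepsilon$ is needed, and whether the error bound is tight.

Call $E$ *unavoidable with $N$ responses* if every randomized algorithm that uses at most $N$ responses has error at least $E$, with probability at least $1/2$, for some admissible game and some choice of $\varepsilon$-IBRs. Any map $r$ is the best response for $f_2=\|y-r(x)\|^2$, so we specify only $f_1$ and $r$.

We assume $\mu D^2\ge CE_1$. By (4), all minimizers constructed below then have norm at most $D$. Our games satisfy (2) with finite constants, but we place no limit on $L_x$ and $R_1$. When these are small, Corollary 1 can give a smaller error.

We hide a direction from the leader, following the idea of [8] and [9]. Put

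$$M=2n(N+1),\qquad\ell=\log(10M),\qquad\gamma=4\sqrt{\ell/n}.$$

**Lemma 3.** *There are unit vectors $w_1,\dots,w_M\in\mathbb R^n$ whose cones $K_i=\{x:|\langle x,w_i\rangle|\le\gamma\|x\|\}$ have the following property. Suppose $M$ admissible games share $f_1$, and in game $i$ every $x\in K_i$ has $\|r_i(x)\|\le\varepsilon$ and error at least $E$. Then $E$ is unavoidable with $N$ responses.*

*Proof.* Draw the $w_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. If some $x$ lies outside $n$ of the cones, then a signed sum of $n$ of the vectors has norm greater than $n\gamma$. That sum has inner product greater than $n\gamma/2$ with a point of a fixed $1/2$-net of the sphere, which has at most $5^n$ points. By Hoeffding's inequality and a union bound, this has probability at most

$$(2M)^n5^ne^{-n^2\gamma^2/8}=(10M)^{-n}<1.$$

Fix vectors for which it does not happen.

In game $i$, let the follower answer $0$ on $K_i$ and $r_i(x)$ elsewhere. Fix the algorithm's random seed and run it with all answers equal to $0$. Its actions and its output all lie in $K_i$ for at least $M-n(N+1)=M/2$ indices $i$. For these indices the run in game $i$ is the same, and the error is at least $E$. Averaging over the seed proves the claim. ∎

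We will use three further facts.

- If $\gamma\le1/2$ and game $i$ has minimizer $tw_i$, then each $x\in K_i$ has error at least $\frac\mu2(1-\gamma^2)t^2\ge\mu t^2/4$.
- In dimension $\lceil16\log M\rceil$ there are unit vectors $u_1,\dots,u_M$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors work, by Hoeffding's inequality.
- On every Euclidean space there is a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $\|z\|\le1/4$ and to $0$ for $\|z\|\ge1/2$. Its first two derivatives are bounded by an absolute constant.

### A. The Effect of Inexact Best Response

When the condition of Theorem 1(b) fails by a sufficient margin, the term $n\mu\kappa^2\varepsilon^2$ in (4) is necessary.

**Theorem 2.** *There is an absolute constant $Q_0\ge3$ such that the following holds. If $Q\ge Q_0$, $\min\{n,m\}\ge C\ell$ and $\min\{\omega,\beta\}\ge C\ell$, then $c\,n\mu\kappa^2\varepsilon^2/\ell$ is unavoidable with $N$ responses.*

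*Proof.* *Step 1: an objective at unit scale.* We choose absolute constants in the order $S_0\ge8$ large, $b_0\le1/10$ small, $S\ge S_0$ large.

Take a smooth function $\varphi$ on $\mathbb R$, compactly supported in $[b_0,\infty)$, with

$$1+\varphi''\ge b_0,\qquad2+\varphi'(2)\le4b_0.$$

To construct it, let the slope of $t+\varphi'(t)$ fall to $b_0$ just after $t=b_0$ and stay there until $t=2$. Let the function then rejoin $t$. Finally add a long positive bump of slope at least $-1/2$, so that $\int\varphi'=0$.

For a unit vector $w$, write $t=\langle x,w\rangle$ and $x^\perp=x-tw$. Define

$$V(x)=\tfrac12\|x\|^2+\varphi(t)\chi(x/S)-5b_0\,t\,\chi(t/S_0)\chi(x^\perp).$$

Evaluate the Hessian form on $sw+v$ with $v\perp w$. For large $S$, the first two terms contribute at least $b_0s^2+\|v\|^2-\frac{b_0}4(s^2+\|v\|^2)$. The third contributes at most $Cb_0(s^2/S_0+S_0\|v\|^2)$ in absolute value. Our order of choices therefore gives

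$$\tfrac{b_0}2I\preceq\nabla^2V\preceq CI.$$

By symmetry the minimizer has the form $t^\star w$. The derivative of $V$ along $w$ at $2w$ is at most $-b_0$, and $V=\frac12\|x\|^2$ for $\|x\|\ge S$. Hence $2<t^\star\le S$.

Write $V=\frac12\|x\|^2+A+B$, where

$$A(x)=-5b_0\,t\,\chi(t/b_0)\chi(x^\perp).$$

Then $|A|\le|t|$, and $A$ vanishes for $\|x\|\ge3/4$. The function $B$ vanishes if $|t|\le b_0/4$ or $\|x\|\ge S$. The function

$$\Xi(x)=\big(1-\chi(2t/b_0)\big)\,\chi\big(x/(4S)\big)$$

equals $1$ wherever $B\neq0$. Since $n\ge C\ell$, we may assume $2S\gamma\le b_0/8$. Then $B$ and $\Xi$ vanish on the cone $|t|\le\gamma\|x\|$. The functions $A,B,\Xi$ and their first two derivatives are bounded by absolute constants.

*Step 2: the games.* A subscript $i$ indicates $w=w_i$. Set

$$\nu=2\mu/b_0,\qquad d=b_0\kappa\varepsilon/(4\gamma),\qquad P=\kappa\mu d/2.$$

Split the follower's action as $y=(y_0,y')$ with $y_0$ scalar, and let

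$$f_1(x,y)=\tfrac\nu2\|x\|^2+P\chi\big(x/(3d)\big)y_0+\Psi(x,y'),\qquad r_i(x)=\big(\nu d^2A_i(x/d)/P,\;r_i'(x)\big).$$

Unused coordinates of $y$ are set to zero. There are two choices of $\Psi$ and $r_i'$.

If $GR_2/\mu\ge\beta/2$, take $y'$ scalar, $\Psi=Gy'$ and $r_i'=\nu d^2B_i(x/d)/G$. Then $\|D^2r_i'\|\le C\mu/G\le R_2/2$.

Otherwise $nL_y\kappa^2R_2^2\varepsilon^2/\mu\ge\beta/2$. With $Y=Cd\sqrt{\mu/L_y}$, take

$$\Psi(x,y')=\nu d^2\sum_j\chi(y'/Y-u_j)B_j(x/d),\qquad r_i'(x)=Y\,\Xi_i(x/d)\,u_i .$$

The bumps in $y'$ do not overlap, so the Hessian of $\Psi$ in $y'$ has norm at most $L_y$. The segment $[0,u_i]$ is at distance at least $\sqrt3/2$ from every other $u_j$. Only the $i$th bump is therefore active along $r_i'$, and $r_i'$ is at its center wherever $B_i\neq0$. Also

$$\|D^2r_i'\|\le CY/d^2\le CR_2\sqrt{\ell/\beta}\le R_2/2.$$

In both cases $\Psi(x,r_i'(x))=\nu d^2B_i(x/d)$, and the gradient of $\Psi$ in $y'$ at that point has norm at most $G$.

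*Step 3: verification.* Game $i$ has objective $F_i(x)=\nu d^2V_i(x/d)$. It is $\mu$-strongly convex and $Q_0\mu$-smooth for an absolute $Q_0$. Assumption 1 was checked in Step 2. The first coordinate of $r_i$ has second derivative at most

$$C\nu/P\le CR_2\sqrt\ell/\omega\le R_2/2,$$

so Assumption 2 holds. Where $\chi(x/(3d))\ne0$, we have $\|x\|\le3d/2$ and hence $\|\nabla F_i(x)\|\ge\mu d/2=P/\kappa$. This gives Assumption 4.

On $K_i$ we have $r_i'=0$ and $\|r_i\|\le\nu d^2\gamma/P=\varepsilon$. The error there is at least $\mu d^2\ge c\,n\mu\kappa^2\varepsilon^2/\ell$. Lemma 3 completes the proof. ∎

For example, let $G=0$ and $\kappa^2=L_y/\mu$, so that $\theta=\omega$ and $\beta=\omega^2$. The error is $O(L_y\varepsilon^2)$ for $\omega\le c$, but at least $c\,nL_y\varepsilon^2/\ell$ for $\omega\ge C\ell$.

Some limit on $N$ is essential here. With unlimited responses, the leader can query a fine grid of the ball of radius $D$. She then selects the grid point $z$, with response $y$, that minimizes $\max_{\|v\|\le\varepsilon}f_1(z,y+v)$. The argument for (10) bounds her error by $2\Delta+o(1)$ as the mesh tends to zero, for every $\varepsilon$.

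### B. Tightness of Error Bound

**Theorem 3.**

*(a) If $Q\ge3$, then $\Delta/30$ is unavoidable for every $N$.*

*(b) If $\mu\kappa^2\varepsilon^2\ge2Q\Delta$, then the following error is unavoidable for every $N$:*

$$\frac L{L+\mu}\,\Delta\,\Big(1-\frac{2Q}{\min\{n,m\}}\Big).$$

*(c) If $Q\ge3$ and $\min\{n,m\}\ge C\ell$, then $c\,\Delta\min\{\theta,\sqrt n\}/\sqrt\ell$ is unavoidable with $N$ responses, even for $\kappa=0$.*

For $G=0$, the hypothesis of (b) is $\kappa^2\ge2QL_y/\mu$, which does not involve $\varepsilon$. Thus the leading constant in (12) cannot be lowered. Part (c) shows that the correction $\theta\Delta$, which then has order $\sqrt n\,\varepsilon^3$, is also needed.

*Proof.* (a) Define $\phi(s)=Gs$ if $G\varepsilon\ge\Delta/2$, and $\phi(s)=\frac{4L_y\varepsilon^2}{\pi^2}\sin\frac{\pi s}{2\varepsilon}$ otherwise. Then $A_0=\phi(\varepsilon)\ge\Delta/5$. With $d^2=A_0/\mu$, take

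$$f_1=\mu\|x\|^2-\phi(y_1)\sin(x_1/d),\qquad r_\pm\equiv\pm\varepsilon\mathbf e_1,$$

where $\mathbf e_i$ denotes a coordinate vector. The objectives $F_\pm=\mu\|x\|^2\mp A_0\sin(x_1/d)$ have Hessians between $\mu I$ and $3\mu I$. Also $|\phi''|\le L_y$ and $\|p\|\le G$, so both games are admissible.

The follower always answers $0$. We have $F_++F_-\ge0$ and $F_\pm^\star\le-\|\nabla F_\pm(0)\|^2/(6\mu)=-A_0/6$. Every output therefore has error at least $A_0/6$ in one of the two games.

(b) Let $k_0=\min\{n,m\}$ and $d^2=2\Delta/(L+\mu)$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(t)=-Ld+(L-\mu)\min\{t_+,d\}.$$

Then $\psi(d)=-\Delta$. Take

$$f_1=\tfrac\mu2\|x\|^2+\tfrac{L_y}2\|y\|^2+\frac1\varepsilon\sum_{j\le k_0}\psi(x_j)y_j,\qquad r_i\equiv\varepsilon\mathbf e_i\quad(i\le k_0).$$

Up to a constant, $F_i=\frac\mu2\|x\|^2+\psi(x_i)$. It is $\mu$-strongly convex and $L$-smooth, with minimizer $d\mathbf e_i$. At that point $p=-G\mathbf e_i$. Since $p$ is $(Ld/\varepsilon)$-Lipschitz and $\kappa\ge Qd/\varepsilon$, Assumption 4 holds.

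Again the follower always answers $0$. The average of the errors in any $j$ of these games is $\mu$-strongly convex. At the origin it has value $Ld^2/2$ and gradient norm $Ld/\sqrt j$. Its minimum is therefore at least

$$\frac{Ld^2}2\Big(1-\frac Qj\Big)=\frac{L\Delta}{L+\mu}\Big(1-\frac Qj\Big).$$

Taking $j=\lceil k_0/2\rceil$ shows that any output has error below the claimed value in fewer than half of the games. Averaging over the random seed proves (b).

(c) Set

$$\rho^2=\max\Big\{\frac{C\varepsilon}{\gamma R_2},\frac\Delta{\gamma\mu}\Big\},\qquad a_0=\frac\varepsilon{\gamma\rho},\qquad\lambda=\frac{c\Delta}{\gamma\rho},\qquad g_i(x)=\langle x,w_i\rangle\chi(x/\rho).$$

Then $\|\nabla^2g_i\|\le C/\rho$ and $\lambda\le c\mu\rho$. For small $c$, the function $F_i=\mu\|x\|^2-\lambda g_i$ has Hessian between $\mu I$ and $3\mu I$, and its minimizer is $\lambda w_i/(2\mu)$. By the choice of $\rho$, we have $\|\nabla^2(a_0g_i)\|\le R_2$. On $K_i$ we have $|a_0g_i|\le\varepsilon/2$. It remains to realize all the $F_i$ with one cost $f_1$.

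If $G\varepsilon\ge\Delta/2$, take $f_1=\mu\|x\|^2-(\lambda/a_0)y_1$ and $r_i=a_0g_i\mathbf e_1$. Then $\|p\|=c\Delta/\varepsilon\le G$.

Otherwise $L_y\varepsilon^2\ge\Delta/2$, and we take

$$r_i(x)=\big(\tfrac\varepsilon2u_i,\;a_0g_i(x)u_i\big),\qquad 
f_1(x,y)=\mu\|x\|^2-\lambda\sum_jg_j(x)\,\chi\Big(\frac{2(y-r_j(x))}{\|r_j(x)\|}\Big).$$

For $i\ne j$ we have $|\langle r_i,r_j\rangle|\le\frac12\|r_i\|\|r_j\|$. The balls with centers $r_j(x)$ and radii $\|r_j(x)\|/4$ are therefore disjoint. It follows that $f_1(x,r_i(x))=F_i(x)$ and $p\equiv0$. The Hessian of $f_1$ in $y$ has norm at most

$$\max_j\frac{C\lambda|g_j|}{\varepsilon^2/4+a_0^2g_j^2}\le\frac{C\lambda}{a_0\varepsilon}=\frac{Cc\Delta}{\varepsilon^2}\le L_y .$$

In both cases the games are admissible and $\|r_i\|\le\varepsilon$ on $K_i$. The error on $K_i$ is at least

$$\frac{\lambda^2}{16\mu}\ge\frac{c\,\Delta}\gamma\min\Big\{\frac{R_2\Delta}{\mu\varepsilon},1\Big\}=\frac{c\,\Delta\min\{\theta,\sqrt n\}}{4\sqrt\ell}.$$

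Lemma 3 applies. ∎

**Corollary 2.** *Fix $Q\ge Q_0$. Let $N$ be at least the response count of Theorem 1 with $\alpha=1/3$, and let $\min\{n,m\}\ge C\ell$. Up to a factor $\ell$ and constants depending only on $Q$, the least error that can be guaranteed with probability $2/3$ is*

$$
\begin{cases}
\Delta\,\big(1+\min\{\theta,\sqrt n\}\big), & \text{if }\min\{\omega,Q^2\beta\}\le c,\\[3pt]
\sqrt n\,\Delta+n\mu\kappa^2\varepsilon^2, & \text{if }\min\{\omega,\beta\}\ge C\ell .
\end{cases}
$$

*Proof.* In the first regime, the lower bound is Theorem 3(a) and (c). For $\theta\le\sqrt n$, the upper bound is Theorem 1(b). If $\theta>\sqrt n$, then Case 2 of its proof cannot occur, so $\omega\le1$. By (3) and (4), Stage 1 then reaches $CQ^2\sqrt n\Delta$.

In the second regime, the upper bound is Theorem 1(a). Theorem 2 gives the second term of the lower bound. If $\theta\le\sqrt n$, that term dominates the first by (3). If $\theta>\sqrt n$, Theorem 3(c) gives the first term. ∎

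## VI. Conclusions

Under the assumptions of [1], a leader who knows her own cost can reach the error $(1+o(1))\frac L{L+\mu}L_y\varepsilon^2$, and this constant is optimal in high dimension. No condition on $\varepsilon$ is needed for linear convergence. A condition is needed to reach the small error with polynomially many responses, and for a fixed condition number $Q\ge Q_0$ we have located it up to a logarithmic factor. Two questions remain open: the exact dependence on $Q$ of the threshold and of the error in Theorem 1(a), and whether (12) can be attained with efficient computation.
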